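\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,graphicx,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\tmix}{\tau_{\mathrm{mix}}}
\newcommand{\hit}{\mathrm{hit}}
\newcommand{\win}{s_{\mathrm{win}}}
\newcommand{\lose}{s_{\mathrm{lose}}}

\title{Global Convergence for Average Reward Constrained MDPs without Fisher Non-Degeneracy Is Statistically Possible but Computationally Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Global convergence theorems for parameterized policies in average reward Constrained Markov Decision Processes (CMDPs) assume both a small compatible function approximation error and a well-conditioned Fisher matrix. We show that no efficient algorithm can dispense with the second assumption, however it explores. We construct rapidly mixing CMDPs in which every log-linear policy has an action-value function that is exactly linear in the policy's own features, so the compatible error is zero. A polynomial-time learner with optimality gap or constraint violation at most $1/8$ on these CMDPs would learn noisy parities of logarithmically many variables, and hence DNF formulas under the uniform distribution, in polynomial time. The obstruction is purely computational. On a class containing these instances, an exponential-time algorithm attains optimality gap and violation $\tilde{\cO}(1/\sqrt T)$, with polynomial dependence on the dimension and without Fisher non-degeneracy, ergodicity or Slater's condition.
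\end{abstract}

\section{Introduction}

In average reward Reinforcement Learning (RL), an agent follows one unending trajectory and is judged by its reward per step. A Constrained Markov Decision Process (CMDP) adds a second signal whose long-run average must stay above a threshold. When states are too numerous to list, the agent searches over a family of policies with a moderate number of parameters.

For this setting, Xu, Ganesh, Mondal, Bai and Aggarwal \cite{xu} improved the rate $\tilde\cO(T^{-1/5})$ of \cite{bai} to $\tilde\cO(T^{-1/2})$, for both the optimality gap and the constraint violation. Their theorem has two central hypotheses, shared by much of the policy gradient literature. The first concerns representation: the advantage function of each policy in the family is nearly linear in that policy's score. The second is Fisher non-degeneracy: the Fisher matrix of every policy has smallest eigenvalue at least $\mu$. The bounds are polynomial in $1/\mu$.

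The second hypothesis assumes the exploration problem away, since it says that every policy already produces informative data in every direction. On a finite CMDP it fails for every log-linear family with unrestricted parameters. One would like to add an exploration mechanism and keep only the representation hypothesis. Deliberate exploration does make coverage assumptions unnecessary in linear MDPs \cite{pcpg,onpg} and, by a recent theorem, under linear Bellman completeness \cite{fan}. This paper asks:
\begin{quote}
\emph{Does compatible function approximation alone suffice for efficient global convergence?}
\end{quote}
Under a standard hardness assumption the answer is no, even for log-linear policies and zero approximation error. Table~\ref{tab} places the result among earlier ones.

\begin{table}[t]
\centering
\resizebox{\textwidth}{!}{
\begin{tabular}{|l|l|l|l|l|l|}
\hline
Result & Setting & What must be representable & Coverage & Guarantee & Polynomial time\\ \hline
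\cite{bai} & average reward CMDP & policies of the family & Fisher & $\tilde\cO(T^{-1/5})$ & yes\\ \hline
\cite{xu} & average reward CMDP & policies of the family & Fisher, critic & $\tilde\cO(T^{-1/2})$ & yes\\ \hline
\cite{weisz} & episodic MDP & all policies & none & polynomial samples & no\\ \hline
\cite{fan} & episodic MDP & all Bellman backups & none & $\tilde\cO(\epsilon^{-2})$ samples & yes\\ \hline
Theorem \ref{thm:lower} & average reward CMDP & Assumption \ref{ass:comp} & none & error $1/8$ & impossible\\ \hline
Theorem \ref{thm:upper} & average reward CMDP & Assumption \ref{ass:comp} & none & $\tilde\cO(T^{-1/2})$ & no\\ \hline
\end{tabular}}
\caption{Guarantees when approximation errors vanish. Assumption \ref{ass:comp} involves only policies of the log-linear family. The impossibility is conditional on Assumption \ref{ass:spn}.}
\label{tab}
\end{table}

\medskip\noindent\textbf{Challenges and contributions:} Our main result, Theorem~\ref{thm:lower}, is a computational lower bound for all learners, whether or not they use gradients or play policies from the family. On the hard instances some log-linear policy earns average reward at least $7/16$, whereas an efficient learner is unlikely ever to see a reward. Corollary~\ref{cor:greedy} gives the same bound when all greedy policies have linear action-value functions. Thus the closure condition of value iteration is enough for efficient exploration \cite{fan}, while the closure condition of policy iteration is not.

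It is easy to encrypt the key of a combination lock. The difficulty is to keep the value functions of a continuum of policies exactly linear. Linearity ties the states visited by the learner to those visited by the optimal policy. Whatever mechanism lets the optimal policy succeed must therefore also operate, at a detectable strength, in front of the learner. We resolve this with an exact identity (Lemma~\ref{lem:identity}) that gives two ways to offer the same expected gain to every log-linear policy. One displays the key. The other hides it in a noisy parity, and an efficient learner meets only this one.

Theorem~\ref{thm:upper} shows that the necessary information is always present. With unbounded computation, the rate $\tilde\cO(T^{-1/2})$ is attainable with no eigenvalue bound at all. On this class of problems, therefore, Fisher non-degeneracy is needed for computation but not for sample efficiency.

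\section{Formulation}

A CMDP $\mathcal M=(\mathcal S,\mathcal A,r,c,P,s_0)$ has a Borel state space, a finite action set, a reward $r(s,a)\in[0,1]$, a constraint signal $c(s,a)\in[-1,1]$ and an unknown transition kernel $P$. For a stationary policy $\pi$ with invariant state distribution $d^\pi$, let $\nu^\pi$ be the corresponding state-action distribution and $J_g^\pi=\E_{\nu^\pi}[g]$ for $g\in\{r,c\}$. Let $\pi^*$ solve
\[
\max_\pi J_r^\pi\quad\text{s.t.}\quad J_c^\pi\ge0 .
\]
The learner observes states and both signals along a trajectory of length $T$. Its optimality gap and constraint violation are
\[
\mathrm{Gap}_T=J_r^{\pi^*}-\frac1T\sum_{t=0}^{T-1}r(s_t,a_t),\qquad
\mathrm{Vio}_T=-\frac1T\sum_{t=0}^{T-1}c(s_t,a_t).
\]

\begin{definition}
The CMDP is \emph{uniformly ergodic} with mixing time $\tmix$ if, for every stationary $\pi$ and every starting state, the state distribution after $\tmix$ steps is within total variation distance $1/4$ of $d^\pi$.
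\end{definition}

The learner knows a feature map $\phi:\mathcal S\times\mathcal A\to\R^d$ with $\|\phi\|\le1$ and an initial policy $\pi_0$ with full support. The log-linear family and its mean features are
\[
\pi_\theta(a|s)\propto\pi_0(a|s)\,e^{\theta^\top\phi(s,a)},\qquad
\bar\phi_\theta(s)=\sum_a\pi_\theta(a|s)\phi(s,a),\qquad\theta\in\R^d .
\]
The score $\nabla_\theta\log\pi_\theta(a|s)=\phi(s,a)-\bar\phi_\theta(s)$ has norm at most $2$ and is $1$-Lipschitz in $\theta$. The Fisher matrix is its second moment under $\nu^{\pi_\theta}$. The quality of the initialization is measured by
\[
D=\E_{s\sim d^{\pi^*}}\big[KL(\pi^*(\cdot|s)\,\|\,\pi_0(\cdot|s))\big].
\]
In statements about running time, the learner is a randomized machine that reads real coordinates of a state one binary digit at a time.

\section{Construction and Algorithm}

Fix integers $n$, $k$ and $1/\beta$ with $\beta\in(0,1]$ and
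\begin{equation}\label{eq:range}
k\ge6,\qquad 2^k/\beta\le n^{1/4},\qquad n\ge n_0,
\end{equation}
where $n_0$ is a sufficiently large absolute constant. A \emph{key} is a set $K\subset[n]$ of size $k$. Its indicator vector is $\mathbf 1_K$, and its parity is $\chi_K(\xi)=(-1)^{\sum_{i\in K}\xi_i}$ for $\xi\in\{0,1\}^n$. Let $e_1,\dots,e_n$ be the standard basis of $\R^n$ and put $e_0=0$.

\subsection{Menus}

A \emph{menu} $\mathsf m$ is a finite list of entries $(v,\omega)$, each with an increment $v\in\R^n$ and a weight $\omega>0$. Take the following independent random variables:
\begin{itemize}
\item $\xi$, uniform on $\{0,1\}^n$;
\item $Z_j=U_j^{-k}-1$ for $j\in[n]$, with $U_j$ uniform on $(0,1)$, so that $\Pr(Z_j>z)=(1+z)^{-1/k}$;
\item standard exponential variables $E_0$ and $(E_i)_{i\in K}$;
\item a Dirichlet$(1/k,\dots,1/k)$ vector $(W_i)_{i\in K}$.
\end{itemize}
Put $Z_0=1$ and $O=\{0\}\cup\{j\in[n]\setminus K:\xi_j=1\}$. We use three kinds of menu.
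\begin{itemize}
\item The \emph{trivial} menu has the single entry $(0,1)$.
\item An \emph{ordinary} menu has the entry $(0,1)$ and the entries $(e_j,Z_j)$ with $\xi_j=1$. It has \emph{tilt} $t\in[0,1]$ if $\xi$ is instead drawn with density $1-t\chi_K$ relative to the uniform distribution.
\item A \emph{special} menu has the entry $(\mathbf 1_K/k,\,1)$ and the entries
\[
\big(\mathbf 1_K/k-e_i+e_j,\ \ W_iE_iZ_j/E_0\big),\qquad i\in K,\ j\in O .
\]
\end{itemize}
Every increment satisfies $\|v\|^2\le2$ and $\mathbf 1_K^\top v\in\{0,1\}$. An entry is a \emph{hit} if $\mathbf 1_K^\top v=1$. For $\vartheta\in\R^n$, let $\hit_\vartheta(\mathsf m)$ be the probability of a hit when an entry is chosen with probability proportional to $\omega e^{\vartheta^\top v}$. Write $p_K(\vartheta)$ for its mean over untilted ordinary menus and $q_K(\vartheta)$ for its mean over special menus.

\subsection{The Hard CMDP}

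Set
\[
\Lambda=\lceil k\ln n\rceil,\qquad u_0=\frac{\beta}{2^k\Lambda},\qquad\rho=\frac{u_0}k,\qquad\gamma=1-2u_0,\qquad H=\frac\Lambda\rho .
\]
Then $H$ is an integer, and \eqref{eq:range} gives $kH\le\sqrt n$. An instance is specified by keys $K_1,\dots,K_H$. For $y=(y_1,\dots,y_H)\in(\R^n)^H$, define the \emph{credit} $u(y)=\sum_h\mathbf 1_{K_h}^\top y_h$.

\paragraph{States and actions.} There are two payoff states, $\win$ and $\lose$. The other states have the form $(h,x,y,\mathsf m)$, where $h\in\{0,\dots,H\}$ is the stage, $x\in[0,1]$, and $y$ records earlier choices. An ordinary menu is stored as $(\xi,U)$, and a special menu as its list of entries. We start at $s_0=(0,1,0,\text{trivial})$ and keep only reachable states.

There are $kn+1$ actions, each selecting an entry of the menu. Surplus actions duplicate the first entry and share its weight equally with it. The policy $\pi_0$ is proportional to the weights, and is uniform at payoff states. Selecting the increment $v$ at stage $h$ produces a vector $y^+$, obtained by adding $\rho v$ to block $h$ of $y$. Write $u=u(y^+)$. A hit for $K_h$ raises the credit by $\rho$, and any other entry leaves it unchanged.

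\paragraph{Transitions.} From stage $h<H$ the process moves to $(h+1,x',y',\mathsf m')$. The menu $\mathsf m'$ is freshly drawn with key $K_{h+1}$, by one of two rules.
\begin{itemize}
\item \emph{Concealed rule}, used if $x=1$ and $u\le u_0$. With probability $\rho$, $(x',y')=(0,0)$ and the menu is trivial. With probability $\gamma$, $(x',y')=(1,y^+)$ and the menu is ordinary with tilt $2^ku$. With the remaining probability, $(x',y')=(1,y^+)$ and the menu is trivial.
\item \emph{Open rule}, used otherwise. Here $(x',y')=(1-\rho)(x,y^+)$. The menu is ordinary and untilted with probability $\gamma x$, special with probability $\gamma u$, and trivial otherwise.
\end{itemize}
From stage $H$ the process moves to $\win$ with probability $u$ and to $\lose$ otherwise. A payoff state returns to $s_0$ with probability $1/(H+1)$ and otherwise repeats.

These probabilities are valid. After a concealed transition and the following action, the credit is at most $u_0+\rho\le2u_0$. An open transition multiplies $x$ and $u$ by $1-\rho$, and the following action adds at most $\rho$ to $u$. By induction, $u\in[0,1]$ and $x+u\le1+2u_0$, so $\gamma(x+u)\le1$.

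\paragraph{Signals and features.} Let $r=\mathbf 1\{s=\win\}$ and $c=r-1/4$. The feature vector has one block for each stage and one indicator coordinate for each payoff state. At stage $h$, block $h$ equals $\frac12(1,x,y^+)$ and all other coordinates vanish. Hence $d=(H+1)(nH+2)+2$, and $\|\phi\|\le1$ because $\|y^+\|^2\le2H\rho^2\le2$. The formulas for $r$, $c$, $\phi$ and $\pi_0$ do not involve the keys, and the learner knows them.

At stage $h\ge1$, the policy $\pi_\theta$ selects $(v,\omega)$ with probability proportional to $\omega e^{\vartheta_h^\top v}$, where $\vartheta_h\in\R^n$ is $\rho/2$ times the relevant coordinates of $\theta$. We call $(\vartheta_1,\dots,\vartheta_H)$ the \emph{effective parameters}. The remaining coordinates do not affect the policy.

\subsection{An Optimistic Elimination Algorithm}

We now describe the algorithm behind the upper bound. It is defined for any CMDP and takes a horizon $T$, a norm bound $B\ge1$ and a confidence level $\delta\in(0,1)$. Put
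\begin{gather*}
\kappa=\frac1{4\sqrt d\,B^2T^2},\qquad\cN=\{\theta\in\kappa\mathbb Z^d:\|\theta\|\le BT\},\qquad m=\lceil\sqrt T\rceil,\\
N=\big\lceil2(d+3)\log_2(1+4T^3)\big\rceil,\qquad\sigma=B\sqrt{2T\ln(16T|\cN|^2/\delta)} .
\end{gather*}
Abbreviate $g_t=g(s_t,a_t)$. The algorithm keeps \emph{records} $(I_j,\theta_j)$, where $I_j$ is a set of times at which $\pi_{\theta_j}$ was played. For each record define
\[
X_j=\sum_{t\in I_j}\phi(s_t,a_t),\qquad Y_j(\theta)=\sum_{t\in I_j}\big(\bar\phi_\theta(s_{t+1}),\,-1,\,r_t,\,c_t\big)\in\R^{d+3}.
\]
A \emph{hypothesis} for $r$ is a vector $z=(w,\eta,1,0)$ with $\|w\|\le B$ and $|\eta|\le1$. A hypothesis for $c$ is $z=(w,\eta,0,1)$ with the same bounds. It is \emph{consistent for $\theta$} if
\begin{enumerate}
\item[(C1)] $|Y_i(\theta)^\top z-X_i^\top w|\le\sigma$ for every record $i$;
\item[(C2)] for every record $j$ there is a vector $v$ with $\|v\|\le B$ such that $|Y_i(\theta_j)^\top z-X_i^\top v|\le\sigma$ for every record $i$.
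\end{enumerate}
Condition (C1) tests the Bellman equation. Condition (C2) removes directions whose backups have turned out to be nonlinear, an idea due to Weisz, Gy\"orgy and Szepesv\'ari \cite{weisz}. If a maximization in Algorithm~\ref{alg} is infeasible, the algorithm plays $\pi_0$ for the remaining steps.

\begin{algorithm}[t]
\caption{Optimistic elimination}\label{alg}
\begin{algorithmic}[1]
\For{phases $j=1,2,\dots$, stopping after $T$ steps in total}
\State For $\theta\in\cN$ and $g\in\{r,c\}$, let $\hat J_g(\theta)$ be the largest $\eta$ among hypotheses for $g$ consistent for $\theta$.
\State Maximize $\E[\hat J_r]$ over distributions on $\cN$ subject to $\E[\hat J_c]\ge-T^{-1/2}$. Take a basic solution, with mass $\pi$ on a point $\theta^{(1)}$ and $1-\pi$ on a point $\theta^{(2)}$. Set $I^{(1)}=I^{(2)}=\emptyset$.
\For{blocks $b=1,2,\dots$}
\State Use slot $\iota=1$ if $\lfloor b\pi\rfloor>\lfloor(b-1)\pi\rfloor$, and slot $\iota=2$ otherwise.
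\State Play $\pi_{\theta^{(\iota)}}$ for $m$ steps and add these times to $I^{(\iota)}$.
\If{$\sum_{t\in I^{(\iota)}}\big(\hat J_g(\theta^{(\iota)})-g_t\big)>9N\sigma$ for some $g\in\{r,c\}$}
\State Store $(I_j,\theta_j)=(I^{(\iota)},\theta^{(\iota)})$ and end the phase.
\EndIf
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Global Convergence Analysis}

We use one assumption on the representation and one on computation.

\begin{assumption}[Exact compatibility]\label{ass:comp}
For every $\theta\in\R^d$ and $g\in\{r,c\}$, there are a number $J_g(\theta)\in[-1,1]$ and a vector $w=w_g(\theta)$ with $\|w\|\le B$ satisfying the following.
\begin{enumerate}
\item[(a)] For all $(s,a)$, $\ \phi(s,a)^\top w=g(s,a)-J_g(\theta)+\E\big[\bar\phi_\theta(s')^\top w\mid s,a\big]$.
\item[(b)] For every $\theta'\in\R^d$ there is a vector $v$ with $\|v\|\le B$ such that, for all $(s,a)$,
\[
\phi(s,a)^\top v=g(s,a)-J_g(\theta)+\E\big[\bar\phi_{\theta'}(s')^\top w\mid s,a\big].
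\]
\end{enumerate}
\end{assumption}

In the \emph{sparse parity with noise} problem $\mathrm{SPN}(n,k,\beta)$, there is an unknown key $K$. The solver receives independent examples $(\xi,\ell)\in\{0,1\}^n\times\{\pm1\}$, with $\xi$ uniform and $\E[\ell\mid\xi]=\beta\chi_K(\xi)$. It must output $K$ with probability at least $2/3$.

\begin{assumption}[Hardness of sparse parities]\label{ass:spn}
No algorithm solves $\mathrm{SPN}(n,k,\beta)$ in time $\mathrm{poly}(n,2^k,1/\beta)$.
\end{assumption}

\noindent\textbf{Comments on Assumptions \ref{ass:comp}--\ref{ass:spn}:} Part (a) is the Bellman equation for $Q_g^{\pi_\theta}=\phi^\top w$. It implies that the advantage equals $w^\top\nabla_\theta\log\pi_\theta$ at every state-action pair, so the compatible error of \cite{sutton,akl} is zero under every distribution. The state value is also represented exactly, by the features $\bar\phi_\theta$. Unlike the critic features of \cite{xu}, these change with $\theta$. Part (b) allows another member of the family to act for one step. In finite-horizon problems with a separate parameter for each stage, it follows from (a). Only the upper bound needs it, and including it strengthens the lower bound.

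The best known algorithms for sparse parities take time $n^{\Omega(k)}$, even for constant $\beta<1$ \cite{valiant}. By the reductions of Feldman, Gopalan, Khot and Ponnuswami \cite{fgkp}, a failure of Assumption~\ref{ass:spn} would give polynomial-time algorithms that learn DNF formulas and $\cO(\log n)$-juntas from uniform random examples.

The construction rests on the following identity, which holds for all parameters simultaneously.

\begin{lemma}\label{lem:identity}
For every key $K$, every $\vartheta\in\R^n$ and every $u\in[0,2^{-k}]$, an ordinary menu $\mathsf m$ with tilt $2^ku$ satisfies
\[
\E[\hit_\vartheta(\mathsf m)]=p_K(\vartheta)+u\,q_K(\vartheta).
\]
\end{lemma}

The concealed and open rules therefore have the same linear effect on the mean of $(x,u)$ under every $\pi_\theta$. This yields the required properties of the instance.

\begin{theorem}\label{thm:instance}
Under \eqref{eq:range}, the following hold for every choice of keys.
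\begin{enumerate}
\item[(i)] Assumption \ref{ass:comp} holds with $B=2(H+1)\sqrt d$.
\item[(ii)] The CMDP is uniformly ergodic with $\tmix\le44(H+1)$, and $D=\cO(nk)$.
\item[(iii)] Some $\bar\theta$ in $\Theta=\{\theta:\max_h\|\vartheta_h\|_\infty\le4k\ln n\}$ has $J_r(\bar\theta)\ge7/16$ and $J_c(\bar\theta)\ge3/16$.
\item[(iv)] On $\Theta$, the Fisher matrix of the effective parameters has smallest eigenvalue at least $n^{-\cO(k)}$.
\end{enumerate}
\end{theorem}

In particular, $d$, $|\mathcal A|$, $B$, $D$ and $\tmix$ are bounded by a fixed polynomial in $n$. Nevertheless, collecting even one reward amounts to learning parities.

\begin{theorem}\label{thm:reduction}
Assume \eqref{eq:range}. Consider a learner that runs in time $T\le n^{k/4}$ and may restart at $s_0$ whenever it wishes. Suppose that it visits $\win$ with probability at least $1/8$ for every choice of keys. Then $\mathrm{SPN}(n-1,k-1,\beta)$ can be solved in time $(nT)^{\cO(1)}$, with an absolute constant in the exponent.
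\end{theorem}

Together, these two theorems give our main result.

\begin{theorem}[Computational lower bound]\label{thm:lower}
Let Assumption \ref{ass:spn} hold. Consider the uniformly ergodic CMDPs that satisfy Assumption \ref{ass:comp} and have a parameter with $J_r\ge7/16$ and $J_c\ge3/16$. No learner with running time polynomial in given bounds on $d,|\mathcal A|,B,D,\tmix$ achieves any one of the following on all of them:
\begin{enumerate}
\item[(i)] $\E[\mathrm{Gap}_T]\le1/8$, for a horizon $T$ that it fixes in advance;
\item[(ii)] $\E[\mathrm{Vio}_T]\le1/8$, for such a horizon;
\item[(iii)] outputting a stationary policy $\hat\pi$, executable in polynomial time, with $\E[J_r^{\hat\pi}]\ge1/8$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:greedy}
Theorem \ref{thm:lower} also holds for finite CMDPs, with $D$ omitted, if each $\pi_\theta$ is replaced by the greedy policy $\arg\max_a\theta^\top\phi(s,a)$, with ties broken lexicographically in the feature vector.
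\end{corollary}

When computation is free, the same problems are easy.

\begin{theorem}[Statistical upper bound]\label{thm:upper}
Let Assumption \ref{ass:comp} hold and let $T\ge(D+1)^2$. With probability at least $1-\delta$, Algorithm \ref{alg} satisfies
\[
\max\{\mathrm{Gap}_T,\mathrm{Vio}_T\}\le\frac1{\sqrt T}+\frac{26N^2\sigma}T=\tilde\cO\Big(\frac{Bd^{5/2}}{\sqrt T}\Big).
\]
\end{theorem}

Theorem~\ref{thm:lower} excludes an efficient rate $\mathrm{poly}(d,|\mathcal A|,B,D,\tmix)\,T^{-a}$ for every $a>0$. By Theorem~\ref{thm:instance}(iv), it also excludes a polylogarithmic dependence on $1/\mu$, where $\mu$ bounds the Fisher matrix from below on $\Theta$.

More can be said under the usual conjecture that sparse parities with $\beta=1/2$ need time $n^{\Omega(k)}$. Take $k=\lfloor\frac14\log_2n\rfloor-1$. Every learner then needs time $\mu^{-\Omega(1)}$, while all other parameters are $\mu^{-o(1)}$. In this sense a polynomial dependence on $1/\mu$, as in \cite{xu}, is unavoidable. Slow mixing is not the cause of the hardness: for fixed $k$ and $\beta$, the instances have $\tmix=\cO(\log^2d)$.

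The lower bound has limits. It is conditional, and it is superpolynomial rather than exponential. Its log-linear version uses real state coordinates and a non-uniform initial policy. One can make $\pi_0$ uniform by taking $\mathcal A=[0,1]$ and giving each entry an interval of proportional length. We do not prove hardness for a uniform initial policy on polynomially many actions.

\section{Conclusion}

For log-linear policies in average reward CMDPs, exact compatibility permits global convergence at rate $\tilde\cO(1/\sqrt T)$. It does not permit polynomial-time learning unless sparse noisy parities are easy. An efficient guarantee must therefore assume something more, such as coverage or the representability of functions beyond the family's own values. It remains to determine whether the lower bound can be made exponential, and whether the upper bound survives without Assumption~\ref{ass:comp}(b).

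\appendix

\section{Related Works}

Tabular weakly communicating CMDPs admit $\tilde\cO(\sqrt T)$ regret and violation \cite{chen}, and an efficient algorithm now attains these bounds \cite{yu}. For parameterized policies, the line of work \cite{bai,xu} has been extended to neural critics \cite{naskar}. Uniform Fisher non-degeneracy can be traded for a relative condition number \cite{akl} or for coverage by an exploratory sampling distribution \cite{beyond}. Methods that explore with bonuses \cite{pcpg,onpg} require the function class to fit values that include the bonuses. Theorem~\ref{thm:lower} shows that some additional hypothesis of this kind is necessary.

Linear Bellman completeness allows efficient learning with few actions \cite{gm}, and with general finite action sets under a bound on the coefficients \cite{fan}. Linearity of the action values of \emph{all} policies gives algorithms that are sample-efficient \cite{weisz}, oracle-efficient \cite{mhammedi}, or polynomial-time for deterministic dynamics \cite{ke}. Our lower bound does not apply to those models. It relies on the fact that a log-linear policy cannot react to the record $y$. Our upper bound combines the optimistic elimination of \cite{olive} with the elimination of parameter directions from \cite{weisz}, and uses only policies from the family.

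The closest hardness results are the following. Kane et al.\ \cite{kane} assume linearity only for the optimal value functions. Karimi and Tan \cite{karimi} assume linearity for a greedy or softmax family, but parameterize the policies and the values by different features, and their problem is hard even with a generative model. Here the same features serve both purposes, so exact natural gradient ascent converges globally and the difficulty lies in exploration. Golowich, Moitra and Rohatgi \cite{gmr} use noisy parities to separate exploration from regression in block MDPs. We borrow from them the idea of making exploration hard through noisy parities. The new ingredient is Lemma~\ref{lem:identity}, which reconciles it with exact compatibility.

\section{Proof of Lemma \ref{lem:identity}}

Since the tilted density is $1-2^ku\chi_K$, it suffices to prove for an untilted ordinary menu that
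\begin{equation}\label{eq:fourier}
-2^k\,\E[\chi_K(\xi)\,\hit_\vartheta(\mathsf m)]=q_K(\vartheta).
\end{equation}
In this proof $\vartheta_i$ denotes a coordinate of $\vartheta$, and $\vartheta_0=0$. Let $M=\sum_{j\in O}Z_je^{\vartheta_j}$. For $i\in K$ define
\[
t_i=\frac{M}{E_0}E_ie^{-\vartheta_i},\qquad A_i=\{Z_i>t_i\}=\Big\{\frac{E_i}{Z_ie^{\vartheta_i}}<\frac{E_0}M\Big\}.
\]
The set $R=\{i\in K:\xi_i=1\}$ is uniform and independent of $M$, $Z$ and the exponential variables. Among independent exponential clocks, each rings first with probability proportional to its rate. Hence
\[
\hit_\vartheta(\mathsf m)=\frac{\sum_{i\in R}Z_ie^{\vartheta_i}}{M+\sum_{i\in R}Z_ie^{\vartheta_i}}=\Pr\Big(\bigcup_{i\in R}A_i\,\Big|\,\xi,Z\Big).
\]
By inclusion--exclusion, the left side of \eqref{eq:fourier} equals
\begin{equation}\label{eq:ie}
\sum_{R\subseteq K}(-1)^{|R|+1}\Pr\Big(\bigcup_{i\in R}A_i\Big)=\Pr\Big(\bigcap_{i\in K}A_i\Big).
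\end{equation}
The variables $(Z_i)_{i\in K}$ are independent of $(t_i)_{i\in K}$, so this probability is $\E\prod_{i\in K}(1+t_i)^{-1/k}$.

Let $(\Gamma_i)_{i\in K}$ be independent Gamma variables with shape $1/k$ and scale $1$. Their sum is standard exponential. It is independent of the normalized vector, which is distributed as $W$. For fixed $t_i\ge0$ we therefore have
\[
\prod_{i\in K}(1+t_i)^{-1/k}=\E\exp\Big(-\sum_{i\in K}t_i\Gamma_i\Big)=\E\,\frac1{1+\sum_{i\in K}t_iW_i}.
\]
Substituting the definition of $t_i$ shows that \eqref{eq:ie} equals
\[
\E\Big[\Big(1+\sum_{i\in K}\sum_{j\in O}\frac{W_iE_iZ_j}{E_0}\,e^{\vartheta_j-\vartheta_i}\Big)^{-1}\Big].
\]
The quantity inside the expectation is the probability of selecting the first entry of the special menu, which is its only hit. This proves \eqref{eq:fourier}.\qed

\section{Proof of Theorem \ref{thm:instance}}

Write $p_h=p_{K_h}(\vartheta_h)$ and $q_h=q_{K_h}(\vartheta_h)$.

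\subsection{Exact Compatibility}

Fix a state-action pair at stage $h<H$ with values $(x,u)$. Let $(x',u')$ be the values after one transition and one action of $\pi_\theta$. Both rules give $\E x'=(1-\rho)x$ and $\E\,u(y')=(1-\rho)u$. Under the open rule, the next action is a hit with probability $\gamma(xp_{h+1}+uq_{h+1})$. Under the concealed rule $x=1$, and Lemma~\ref{lem:identity} gives the same probability. Thus, at every such pair,
\begin{equation}\label{eq:linear}
\E x'=(1-\rho)x,\qquad\E u'=(1-\rho)u+\rho\gamma\,(p_{h+1}x+q_{h+1}u).
\end{equation}
By backward induction, the probability that the current cycle ends in $\win$ is $b_hx+f_hu$, where $b_H=0$, $f_H=1$ and
\begin{equation}\label{eq:rec}
b_h=(1-\rho)b_{h+1}+\rho\gamma p_{h+1}f_{h+1},\qquad f_h=(1-\rho+\rho\gamma q_{h+1})f_{h+1}.
\end{equation}
All these coefficients lie in $[0,1]$. Put $J=b_0/2$ and
\[
Q=\begin{cases}(H+1)(b_hx+f_hu)-(2H+2-h)J&\text{at stage }h,\\(H+1)(1-J)&\text{at }\win,\\-(H+1)J&\text{at }\lose.\end{cases}
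\]
We check the Bellman equation $Q(s,a)=r(s,a)-J+\E[Q(s',a')]$. At stages $h<H$ it follows from \eqref{eq:linear} and \eqref{eq:rec}. At stage $H$ both sides equal $(H+1)u-(H+2)J$. At the payoff states it holds because $Q$ vanishes at $s_0$. The same $Q$ solves the equation for $c$, with average $J-1/4$.

At each stage, $Q$ is linear in $(1,x,y^+)$ with coefficients of absolute value at most $H+1$. Hence $Q=\phi^\top w$ with $\|w\|\le2(H+1)\sqrt d$, which is Assumption~\ref{ass:comp}(a).

If the next action follows $\pi_{\theta'}$ instead, then \eqref{eq:linear} holds with the values of $p_{h+1}$ and $q_{h+1}$ for $\theta'$. The backup has the same form as $Q$, with $(b_h,f_h)$ replaced by the right sides of \eqref{eq:rec} evaluated at these values. Those also lie in $[0,1]$. Nothing changes at stage $H$ or at the payoff states. This proves Assumption~\ref{ass:comp}(b), and hence part (i).

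\subsection{Mixing and Initialization}

Fix a stationary policy $\pi$ with state kernel $P_\pi$, and let $l=H+1$. From any state, the process is in a payoff state at some deterministic time $t_0\le l$. For each $t\in\{l+1,\dots,2l\}$, its first return to $s_0$ occurs at time $t$ with probability $(1-1/l)^{t-t_0-1}/l\ge1/(16l)$. Therefore, for all $s$,
\[
P_\pi^{2l}(s,\cdot)\ge\frac1{16}\cdot\frac1l\sum_{j=0}^{l-1}P_\pi^j(s_0,\cdot).
\]
Since $(15/16)^{22}<1/4$, this minorization gives $\tmix\le44l$. Half of the stationary mass lies on payoff states, so
\begin{equation}\label{eq:renewal}
J_r^\pi=\tfrac12\Pr{}^\pi(\text{a cycle ends in }\win).
\end{equation}

At any state, $KL(\pi^*\|\pi_0)\le\max_a\ln(1/\pi_0(a|s))\le2\ln|\mathcal A|+2\max|\ln\omega|$, where the last maximum is over the weights in the menu. Moreover,
\[
\max|\ln\omega|\le\sum_j|\ln Z_j|+\sum_{i\in K}\big(|\ln W_i|+|\ln E_i|\big)+|\ln E_0| .
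\]
Integrating tails gives $\E|\ln Z_j|\le k+1$ and $\E|\ln E_i|\le2$. With $\psi$ the digamma function, $\E|\ln W_i|=\psi(1)-\psi(1/k)\le k$. These variables are drawn afresh for each menu, so $D=\cO(nk)$. This proves part (ii).

\subsection{A Good Policy}

Take $\vartheta_h=4k\ln n\cdot\mathbf 1_{K_h}$. Fix a stage and write $K$ for its key. With probability $1-\cO(1/n)$,
\[
\max_jZ_j\le n^{2k},\qquad\min_{i\in K}Z_i\ge1/n,\qquad E_0\ge1/n,\qquad\max_{i\in K}E_i\le n .
\]
On this event $\sum_{j\in O}Z_j\le n^{2k+1}$. The policy then misses with probability at most $n^{2k+3-4k}\le1/n$, both in a special menu and in an ordinary menu that contains a hit. Hence $q_h\ge1-\cO(1/n)$ and $p_h\ge1-2^{-k}-\cO(1/n)$. From \eqref{eq:rec} and $\rho H=\Lambda$,
\[
f_h\ge1-\Lambda\big(2u_0+\cO(1/n)\big)\ge1-2^{1-k}-o(1).
\]
Since $(1-\rho)^H\le n^{-k}$ and $\gamma=1-o(1)$, it follows that
\[
b_0=\sum_{h=1}^H\rho(1-\rho)^{h-1}\gamma p_hf_h\ge1-3\cdot2^{-k}-o(1)\ge\frac78 .
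\]
The $o(1)$ terms are uniform under \eqref{eq:range}. This proves part (iii).

\subsection{The Fisher Matrix}

The matrix is block diagonal over stages. By \eqref{eq:linear}, the stationary probability of being at stage $h$ with an ordinary menu is $\gamma(1-\rho)^{h-1}/(2H+2)\ge n^{-\cO(k)}$. At such a state, let $\varpi_i$ be the probability of selecting $e_i$. The covariance of the increment dominates $\sum_{i=1}^n\varpi_0\varpi_i\,e_ie_i^\top$.

The tilt is at most $1/2$. Thus, for each $i$, the event that $\xi_i=1$, $Z_i\ge1$ and $\max_jZ_j\le n^{2k}$ has probability at least $\frac14(\frac12-\frac1n)$. On this event and for $\theta\in\Theta$, both $\varpi_0$ and $\varpi_i$ are at least $n^{-10k-2}$. Part (iv) follows.\qed

\section{Proof of Theorem \ref{thm:reduction}}

Draw the keys independently and uniformly. In each $K_h$, \emph{mark} a uniformly random element $i_h$. Put $L=\lceil2\log_n(20T)\rceil$. Since $T\le n^{k/4}$ and $k\le\sqrt n$, we have
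\begin{equation}\label{eq:L}
L\le k,\qquad Tn^{-L/2}\le\tfrac1{20},\qquad k^L\le20kT .
\end{equation}
A restart begins a new cycle, and there are at most $T$ cycles.

\paragraph{Step 1: hybrid environments.} For $j\in\{0,\dots,H\}$, define an environment $\mathcal M_j$ as follows. At stages below $H$, states with $x=1$ always follow the concealed rule, with a modified tilt. The tilt is $2^k\min\{u,u_0\}$ for menus of stages $1,\dots,j$, and zero for later menus. States with $(x,y)=(0,0)$ behave as in the true CMDP, receiving only trivial menus. Stage $H$ always leads to $\lose$. Let $\Pr_j$ denote probability when the learner interacts with $\mathcal M_j$.

Let $\mathcal B$ be the event that the learner makes at least $L$ hits within some cycle. While $x=1$, the credit is $\rho$ times the number of hits in the cycle, and $L\rho\le u_0$. The true CMDP and $\mathcal M_H$ can therefore be coupled to agree until $\mathcal B$ occurs or stage $H$ is reached with $x=1$. The state $\win$ is not visited before then. In $\mathcal M_H$, each cycle reaches stage $H$ with $x=1$ with probability at most $(1-\rho)^H\le n^{-k}$. Consequently
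\[
\Pr{}_H(\mathcal B)\ge\tfrac18-Tn^{-k}\ge\tfrac1{10}.
\]

\paragraph{Step 2: an event that can be recognized without the keys.} Let $\mathcal B^*$ be the event that, within some cycle, the learner selects the marked increment $e_{i_h}$ at $L$ different stages $h$. Given the keys, the marks are independent of the interaction. Any $L$ specified hits at different stages are all marked with probability $k^{-L}$. Hence $\Pr_H(\mathcal B^*)\ge k^{-L}/10$.

In $\mathcal M_0$, the interaction is independent of the marks, which are independent and uniform on $[n]$. A union bound, together with $kH\le\sqrt n$ and \eqref{eq:L}, gives
\[
\Pr{}_0(\mathcal B^*)\le T\binom HLn^{-L}\le k^{-L}\,Tn^{-L/2}\le k^{-L}/20 .
\]
Therefore
\begin{equation}\label{eq:adv}
\frac1H\sum_{j=1}^H\big(\Pr{}_j(\mathcal B^*)-\Pr{}_{j-1}(\mathcal B^*)\big)\ge\frac{k^{-L}}{20H}\ge\epsilon:=\frac1{400\sqrt n\,T}.
\end{equation}

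\paragraph{Step 3: a distinguisher.} We are given a source of examples of one of two kinds. A \emph{parity source} is an instance of $\mathrm{SPN}(n-1,k-1,\beta)$. A \emph{null source} has uniform inputs and independent uniform labels.

Choose $j$ uniformly from $[H]$, and choose one uniformly random permutation of $[n]$. To each example, append a fresh uniform bit, flip the label if that bit is $1$, and permute the coordinates. Let $i_j$ be the new position of the appended bit. A null source remains null. A parity source, whatever its key, becomes one for a uniform key $K_j$ of size $k$, in which $i_j$ is a uniform element.

Sample the marked keys of all other stages and simulate the learner. At stages below $j$, generate menus as in $\mathcal M_j$. At stages above $j$, use no tilt. The tilt $t\in[0,\beta]$ required at stage $j$ depends only on $K_1,\dots,K_{j-1}$ and the current record, so it can be computed. To generate an ordinary menu at stage $j$, draw examples $(\xi,\ell)$ and accept each with probability $(1-t\ell/\beta)/2$. Use the first accepted $\xi$.

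For a parity source, the acceptance probability given $\xi$ is $(1-t\chi_{K_j}(\xi))/2$, so the accepted input has exactly the required tilt. For a null source it is uniform. In both cases two examples are used on average. The digits of the variables $U_i$ are fair coins, generated when the learner reads them.

We have thus simulated $\mathcal M_j$ from a parity source and $\mathcal M_{j-1}$ from a null source. All marks are known, so we can output $1$ exactly when $\mathcal B^*$ occurs. By \eqref{eq:adv}, the probability of output $1$ is larger by at least $\epsilon$ for every parity source than for the null source.

\paragraph{Step 4: recovering the key.} Given a parity source and a coordinate $i\in[n-1]$, replace bit $i$ of every example by a fresh bit. The result is a null source if $i$ belongs to the key, and is the same parity source otherwise. Run the distinguisher $\cO(\epsilon^{-2}\log n)$ times on each modified source and on a simulated null source. By Hoeffding's inequality, all the output probabilities are then known to within $\epsilon/5$, except with probability $1/10$. This identifies the key. The expected running time is $(nT)^{\cO(1)}$, and stopping at ten times this bound adds at most $1/10$ to the failure probability.\qed

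\section{Proof of Main Theorems}

\subsection{The Lower Bound (Theorem \ref{thm:lower})}

Suppose such a learner exists. By Theorem~\ref{thm:instance}, it applies to our instances and runs on them in time $n^{\cO(1)}$.

Each guarantee implies a visit to $\win$ with probability at least $1/8$. Under (i), the expected average reward is at least $7/16-1/8$. Under (ii), it is at least $1/4-1/8$. The average reward is at most the indicator of a visit to $\win$. Under (iii), restart at $s_0$, run $\hat\pi$ for one cycle, and apply \eqref{eq:renewal}. Let $n^C$ bound the total time in each case.

Now take an instance of $\mathrm{SPN}(n',k',\beta)$. By adding label noise, we may assume that $1/\beta$ is an integer. Put $k=k'+1$. If $k<\max\{6,4C\}$, exhaustive search takes polynomial time. Otherwise let $n=\max\{n'+1,(2^k/\beta)^4,n_0\}$, and pad the inputs with independent bits to length $n-1$. Then \eqref{eq:range} holds and $n^C\le n^{k/4}$. Theorem~\ref{thm:reduction} recovers the key in time $\mathrm{poly}(n',2^{k'},1/\beta)$, contradicting Assumption~\ref{ass:spn}.\qed

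\subsection{Greedy Policies (Corollary \ref{cor:greedy})}

Delete the weights from all menus, so that the state space becomes finite. At each stage, a greedy policy selects the largest increment in a translation-invariant total order $\succ$ on $\R^n$. For $i\in K$, let $A_i$ be the event that $e_i\succ e_j$ for all $j\in O$. The policy hits in an ordinary menu exactly on $\bigcup_{i\in R}A_i$, and in a special menu exactly on $\bigcap_{i\in K}A_i$. Hence \eqref{eq:ie} proves Lemma~\ref{lem:identity} for greedy policies, and exact compatibility follows as before.

The choice $\vartheta_h=\mathbf 1_{K_h}$ gives $p_h=1-2^{-k}$ and $q_h=1$, so again $b_0\ge7/8$. The mixing bound and the reduction do not use the weights.\qed

\subsection{The Upper Bound (Theorem \ref{thm:upper})}

\paragraph{Concentration.} Whether time $t$ belongs to a given slot of a given phase is determined before $a_t$ is drawn. The same holds for the slot's parameter and its two maximizing hypotheses. For each phase, each slot with time set $I$, and each $g$, consider the martingale sums
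\begin{align}
&\sum_{t\in I}\big(\bar\phi_{\theta'}(s_{t+1})-\E[\bar\phi_{\theta'}(s_{t+1})\mid s_t,a_t]\big)^\top w_g(\theta)\qquad(\theta,\theta'\in\cN),\label{eq:m1}\\
&\sum_{t\in I}\big(\bar\phi_{\theta^{(\iota)}}(s_t)-\phi(s_t,a_t)\big)^\top\hat w,\label{eq:m2}
\end{align}
where $\hat w$ is the first component of the slot's maximizing hypothesis for $g$. There are at most $8T|\cN|^2$ sums, and each increment has conditional range at most $2B$. By the Azuma--Hoeffding inequality, all of them are at most $\sigma$ in absolute value with probability at least $1-\delta$. We work on this event. Note that $\sigma\ge2B\sqrt T\ge Bm$.

\paragraph{Optimism.} Take the hypothesis $z$ with $(w,\eta)=(w_g(\theta),J_g(\theta))$. With $v$ from Assumption~\ref{ass:comp}, the residual $Y_i(\theta')^\top z-X_i^\top v$ is a sum of the form \eqref{eq:m1}. For $\theta'=\theta$ we can take $v=w$. Thus $z$ is always consistent for $\theta$, and $\hat J_g(\theta)\ge J_g(\theta)$. Since $(D+1)/T\le T^{-1/2}$, Lemma~\ref{lem:grid} shows that the linear program is feasible in every phase, with value at least $J_r^{\pi^*}-T^{-1/2}$.

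\paragraph{The number of records.} Suppose that at least $N$ records are stored, and consider the first $N$. Let $z_j$, with components $(w_j,\eta_j)$, be the maximizing hypothesis for the signal $g$ that ended phase $j$. Then
\[
Y_j(\theta_j)^\top z_j-X_j^\top w_j=\sum_{t\in I_j}(g_t-\eta_j)+\sum_{t\in I_j}\big(\bar\phi_{\theta_j}(s_{t+1})-\phi(s_t,a_t)\big)^\top w_j .
\]
The first sum is less than $-9N\sigma$. The second is \eqref{eq:m2} plus a sum that telescopes within each block. There are at most $m$ blocks, so the second sum is at most $\sigma+2Bm\le3\sigma$ in absolute value. Hence
\begin{equation}\label{eq:big}
|Y_j(\theta_j)^\top z_j-X_j^\top w_j|\ge(9N-3)\sigma .
\end{equation}

Let $V_j=\mathrm{Id}+\sum_{i<j}X_iX_i^\top$. Call $j$ \emph{new} if $X_j^\top V_j^{-1}X_j>1$, and \emph{old} otherwise. By Lemma~\ref{lem:det}, at most $d\log_2(1+T^3)$ indices are new.

For an old index $j$, put $\zeta=V_j^{-1}X_j$ and $\lambda_i=X_i^\top\zeta$ for $i<j$. Then
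\[
X_j=\zeta+\sum_{i<j}\lambda_iX_i,\qquad\|\zeta\|^2+\sum_{i<j}\lambda_i^2=X_j^\top V_j^{-1}X_j\le1 .
\]
Define $\Delta_j=Y_j(\theta_j)-\sum_{i<j}\lambda_iY_i(\theta_j)$. The time sets are disjoint, so $\|\Delta_j\|\le2T$. For all $z$ and $v$,
\begin{equation}\label{eq:split}
\Delta_j^\top z=\big(Y_j(\theta_j)^\top z-X_j^\top v\big)-\sum_{i<j}\lambda_i\big(Y_i(\theta_j)^\top z-X_i^\top v\big)+\zeta^\top v .
\end{equation}
Apply this with $(z,v)=(z_j,w_j)$. By \eqref{eq:big} and (C1),
\[
|\Delta_j^\top z_j|\ge(9N-3)\sigma-\sqrt N\sigma-B\ge4N\sigma .
\]
For $l>j$, apply \eqref{eq:split} with $z=z_l$ and the vector $v$ that (C2) supplies for record $j$. This gives
\[
|\Delta_j^\top z_l|\le\sigma+\sqrt N\sigma+B\le3\sqrt N\sigma .
\]
For an old index $l$, let $G_l=\mathrm{Id}+\sum_{j<l,\ j\text{ old}}\Delta_j\Delta_j^\top$. The last two bounds imply
\[
z_l^\top G_lz_l\le B^2+2+9N^2\sigma^2\le10N^2\sigma^2<(\Delta_l^\top z_l)^2 .
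\]
By Cauchy--Schwarz, $\Delta_l^\top G_l^{-1}\Delta_l>1$. Lemma~\ref{lem:det} therefore allows at most $(d+3)\log_2(1+4T^3)$ old indices. The new and old indices together number fewer than $N$, a contradiction. Thus there are at most $N$ phases.

\paragraph{Gap and violation.} Consider a phase of length $T'$ and a signal $g$. At the end of the phase, the shortfall $\sum_t(\hat J_g-g_t)$ of each slot is at most $9N\sigma+2m$. The first slot is played for a number of steps within $2m$ of its prescribed share of $T'$. Consequently
\[
\sum_{t\text{ in the phase}}g_t\ge T'\,\E[\hat J_g]-18N\sigma-8m\ge T'\,\E[\hat J_g]-26N\sigma,
\]
where $\E$ refers to the two-point distribution of the phase. We have $\E[\hat J_r]\ge J_r^{\pi^*}-T^{-1/2}$ and $\E[\hat J_c]\ge-T^{-1/2}$. Summing over the phases proves the bound. Finally, $\ln|\cN|=\cO(d\ln(2dBT))$, so $N^2\sigma=\tilde\cO(Bd^{5/2}\sqrt T)$.\qed

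\section{Some Auxiliary Lemmas for the Proofs}

The first lemma applies the natural policy gradient argument of \cite{akl} on a grid.

\begin{lemma}\label{lem:grid}
Under Assumption \ref{ass:comp}(a), some distribution on $\cN$ satisfies $\E[J_g(\theta)]\ge J_g^{\pi^*}-(D+1)/T$ for both $g=r$ and $g=c$.
\end{lemma}

\begin{proof}
Fix $\lambda\in[0,1]$ and let $g=(1-\lambda)r+\lambda c$. Define $J_g$ and $w_g$ by the same convex combination. Let $\Psi(\theta)=\E_{d^{\pi^*}}KL(\pi^*\|\pi_\theta)$. This function is nonnegative, $2$-Lipschitz and $1$-smooth, and $\Psi(0)=D$. Averaging Assumption~\ref{ass:comp}(a) over the invariant distribution $\nu^{\pi^*}$ gives
\[
J_g^{\pi^*}-J_g(\theta)=\E_{\nu^{\pi^*}}[\phi-\bar\phi_\theta]^\top w_g(\theta)=-\nabla\Psi(\theta)^\top w_g(\theta).
\]
Put $\alpha=1/(B^2T)$, $M=\lceil B^2T^2\rceil$ and $\theta^0=0$. Obtain $\theta^{i+1}$ from $\theta^i+\alpha w_g(\theta^i)$ by rounding each coordinate toward zero to a multiple of $\kappa$. For $i<M$ we have $\|\theta^i\|\le BT$, so $\theta^i\in\cN$, and
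\[
\Psi(\theta^{i+1})\le\Psi(\theta^i)-\alpha\big(J_g^{\pi^*}-J_g(\theta^i)\big)+\alpha^2B^2/2+2\kappa\sqrt d .
\]
Summing over $i<M$ yields
\[
\min_{\theta\in\cN}\big(J_g^{\pi^*}-J_g(\theta)\big)\le\frac D{\alpha M}+\frac{\alpha B^2}2+\frac{2\kappa\sqrt d}\alpha\le\frac{D+1}T .
\]
This holds for every $\lambda$. The minimax theorem for the finite game $\cN\times\{r,c\}$ gives the claim.
\end{proof}

\begin{lemma}\label{lem:det}
Let $x_1,x_2,\dots$ be at most $T$ vectors in $\R^p$, each of norm at most $R$, and let $V_j=\mathrm{Id}+\sum_{i<j}x_ix_i^\top$. At most $p\log_2(1+TR^2)$ indices satisfy $x_j^\top V_j^{-1}x_j>1$.
\end{lemma}

\begin{proof}
We have $\det V_{j+1}=(1+x_j^\top V_j^{-1}x_j)\det V_j$, so each such index at least doubles the determinant. The determinant starts at $1$, never decreases, and never exceeds $(1+TR^2)^p$.
\end{proof}

\end{document}
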